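# Instance-Optimal Active Clustering at Every Confidence Level: The Cost of Sums Among Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a partition of $M$ items into an unknown number $K$ of clusters from repeatable noisy pairwise queries. Teo, Karthik, Vinayak and Tan determined the cost of a fixed instance as the error probability $\delta$ tends to zero. We determine the cost of every partition at every $\delta\le 1/10$, up to factors that depend only on the noise. The answer involves a linear program with one constraint for each set of clusters, and the constraint is stronger when the sizes in that set add up to the size of other clusters. For bounded cluster sizes we also obtain leading constants. At fixed $\delta$, an equal mixture of clusters of sizes 2 and 5 costs $\Theta(K^2)$ queries, whereas sizes 2 and 6 cost $\Theta(K^2\ln K)$. In the second case the asymptotic bound of Teo et al. is attainable exactly when $\delta\le K^{-1/2+o(1)}$. We find the corresponding threshold for every finite set of sizes other than $\{1\}$.

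## I. Introduction

In active clustering, an agent learns a hidden partition by asking whether two items belong together. The answer is 1 with probability $p>1/2$ if they do, and with probability $q<1/2$ if they do not. The agent may repeat queries and does not know $p$, $q$ or the number of clusters. It must return the whole partition with probability at least $1-\delta$.

Teo, Karthik, Vinayak and Tan [1] showed that a fixed instance $C$ costs $(1+o(1))\ln(1/\delta)/D^*(C)$ queries as $\delta\to0$. They also showed that the constant $D^*(C)$ is determined by alternatives that split one cluster or merge two. Their motivating application is record linkage, which typically has many small clusters, and they list the large-scale regime as an open direction. We ask how far their formula extends when $M$ is large and $\delta$ is arbitrary.

The answer depends on the arithmetic of the cluster sizes. Suppose that the agent has found many clusters of size 6 and many of size 2. Each true cluster of size 6 had some chance of being mistaken for three clusters of size 2. The agent must therefore examine every three clusters of size 2 closely enough to exclude all of these mistakes together. If 6 is replaced by 5, a broken cluster always leaves a piece of an unusual size, and the extra effort can be confined to those pieces.

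**Contributions.**

- We prove a lower bound for every partition and every $\delta\le1/10$ (Theorem 1). Its new term is a covering linear program over subset sums of the cluster sizes.
- We give one algorithm that matches this bound on every instance, up to a factor depending only on $(p,q)$ (Theorem 3). It knows neither the sizes nor the noise. When the linear program dominates, we also determine the leading constant (Theorem 2 and Corollary 1).
- For bounded cluster sizes, we compute the limiting ratio between the true cost and the bound of [1], and the exact range of $\delta$ in which it equals one (Theorem 4).

**Related Works.** The closest work is [1], which adapts the method of Garivier and Kaufmann [2]. In the same model, Chen, Vinayak and Hassibi [3] gave an algorithm using $\widetilde O(MK)$ queries for fixed noise. Mazumdar and Saha [4] and Xia and Huang [5] studied persistent noise, under which small clusters cannot be recovered. Their results include lower bounds of order $MK$. Without noise, the algorithm of Jayapaul et al. [6] makes $O(\min\{n_a,n_b\})$ comparisons between clusters of sizes $n_a$ and $n_b$; see also Devanny et al. [7]. The sum of these quantities is one of our three terms.

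Averaging over relabelings, and using symmetry to find costs that vanish from the limit $\delta\to0$, are established ideas for bandits [8], [9]. Logarithms of multiplicities also govern noisy threshold and counting problems [10], [11]. In particular, Gu, Li and Xu [11] showed that counting $k\le n/2$ ones among $n$ noisy bits costs order $n\ln((k+1)/\delta)$. We borrow their use of tests with unequal error probabilities, and Section IV-C adapts their counting strategy. To our knowledge, the dependence on subset sums and the resulting instance-wise characterization are new.

## II. Problem Setup and Preliminaries

An instance $C=(P,p,q)$ consists of a partition $P=\{g_1,\dots,g_K\}$ of $[M]$, where $M\ge2$, and parameters $0\le q<1/2<p\le1$. A query to $(i,j)$ returns a fresh $\mathrm{Ber}(c_{ij})$ variable. Here $c_{ij}=p$ if $i$ and $j$ share a cluster, and $c_{ij}=q$ otherwise. A possibly randomized algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and outputs $P$ with probability at least $1-\delta$. Let $\tau$ be its number of queries and $N_{ij}$ the number made to $(i,j)$.

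The names of the items carry no information, so we measure the cost of an instance by

$$
Q(C,\delta)=\inf_{\delta\text{-correct algorithms}}\ \frac1{M!}\sum_{\sigma}\mathbb E_{\sigma C}[\tau],
$$

where $\sigma$ ranges over the permutations of $[M]$. The infimum allows algorithms tailored to the sizes and noise of $C$. Our upper bounds hold for each labeling separately.

Let $d$ be the binary KL divergence. By [1, Theorem 1], every family of $\delta$-correct algorithms satisfies

$$
\liminf_{\delta\to0}\frac{\mathbb E_C[\tau]}{\ln(1/\delta)}\ge\frac1{D^*(C)},\qquad
D^*(C)=\sup_{\lambda}\inf_{C'}\sum_{i<j}\lambda_{ij}\,d(c_{ij},c'_{ij}). \tag{1}
$$

Here $\lambda$ ranges over distributions on pairs, and $C'$ over instances with a different partition.

**The Merge Program:** Write $n_a=|g_a|$, ordered so that $n_1\ge\dots\ge n_K$, and put $n_S=\sum_{a\in S}n_a$. The *profile* $\mu(s)$ is the number of clusters of size $s$. Define

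$$
\Phi_\delta(\mu)=\min\Big\{\sum_{a<b}x_{ab}\ :\ \sum_{\substack{a,b\in S\\a<b}}x_{ab}\ge\ln\frac{1+\mu(n_S)}{\delta}\ \text{ for all }S\subseteq[K],\ |S|\ge2\Big\}. \tag{2}
$$

The value is zero if $K=1$. The constraints with $|S|=2$ force $x_{ab}\ge\ln(1/\delta)$. For $t\ge1$ and any profile $\nu\le\mu$,

$$
\binom K2\ln\frac1\delta\le\Phi_\delta(\mu)\le\binom K2\ln\frac K\delta,\qquad
\Phi_\delta(\nu)\le\Phi_\delta(\mu),\qquad
\Phi_{\delta/t}(\mu)\le\Phi_\delta(\mu)+\binom K2\ln t. \tag{3}
$$

The three upper bounds follow, respectively, by taking a constant solution, restricting a solution, and adding $\ln t$ to every variable. Averaging over permutations of clusters of equal size gives an optimal solution of the form $x_{ab}=x(n_a,n_b)$.

We also define

$$
R=\sum_{a=1}^K a\,n_a,\qquad
H(P,\delta)=\Phi_\delta(\mu)+R+M\ln\frac{M-n_1+1}{\delta}.
$$

If there are $K_0$ distinct sizes, then $n_a\ge K_0-a+1$. Also $\sum_{a,b}\min\{n_a,n_b\}=\sum_a(2a-1)n_a$. Hence

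$$
R\ge\max\{M,\ K^2/2,\ K_0^3/6\},\qquad \sum_{a,b\in[K]}\min\{n_a,n_b\}\le2R. \tag{4}
$$

**Notation:** Throughout, $\delta\le1/10$, and cost bounds are stated for $0<q<1/2<p<1$. The symbol $\kappa$ denotes a positive constant depending only on $(p,q)$, and $\kappa_\epsilon$ may also depend on $\epsilon$. Both may change from line to line. We abbreviate $\Phi_\delta(\mu)$ to $\Phi_\delta$.

## III. Lower Bound

The proof of (1) uses the fact that, under an alternative $P'$, the output $P$ has probability at most $\delta$. A symmetric algorithm must share this probability among all images of $P$ under the symmetries of $P'$. Let

$$
\omega(P,P')=\big|\{\sigma P:\ \sigma P'=P'\}\big|.
$$

Call an algorithm *symmetrized* if it begins by relabeling the items uniformly at random.

**Lemma 1.** *Let $C=(P,p,q)$ and $C'=(P',p,q)$ with $P'\ne P$. Every symmetrized $\delta$-correct algorithm satisfies*

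$$
\sum_{i<j}\mathbb E_C[N_{ij}]\,d(c_{ij},c'_{ij})\ \ge\ (1-\delta)\ln\frac{\omega(P,P')}{\delta}-\ln2\ \ge\ \frac12\ln\frac{\omega(P,P')}\delta .
$$

Merging the clusters indexed by $S$ produces a partition with $1+\mu(n_S)$ interchangeable clusters of size $n_S$. This is the source of the constraints in (2).

**Theorem 1.** *For every instance and every $\delta\le1/10$,*

$$
Q(C,\delta)\ge\frac{(1-\delta)\Phi_\delta-\binom K2\ln2}{d(q,p)}
\qquad\text{and}\qquad
Q(C,\delta)\ge\frac{H(P,\delta)}{\kappa}.
$$

*Both bounds remain valid if $p$ and $q$ are known.*

Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 1.** Consider the example of [1, Remark 1], in which all clusters have size 2. Here $\Phi_\delta=\binom K2\ln(1/\delta)$. Now enlarge $m$ of the clusters to size 4. Then $\Phi_\delta\ge\binom{K-m}2\ln((1+m)/\delta)$. Taking $m=\lceil\sqrt K\rceil$ raises the bound at fixed $\delta$ by a factor of order $\ln K$, although only a vanishing fraction of the clusters has changed. Enlarging them to size 3 or size 5 instead leaves $\Phi_\delta$ unchanged.

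## IV. Achieving the Lower Bound

The program (2) depends on the unknown profile, and Remark 1 shows that it is sensitive to small changes. A rough clustering contains broken clusters, whose pieces can create sums absent from the true profile. Our algorithm therefore estimates the profile from blocks that it has checked to be whole clusters. It then uses (2) to decide when each pair of blocks has been tested enough.

### A. Probes and the Sampling Rule

The procedure $\mathrm{Test}(\alpha,\beta)$ repeatedly queries one pair. With $\hat c_t$ denoting the mean of the first $t$ responses, it stops and answers

$$
\textit{same}\ \text{ if }\ \hat c_t-\tfrac12\ge\sqrt{\tfrac{\ln(2t^2/\alpha)}{2t}},\qquad
\textit{different}\ \text{ if }\ \tfrac12-\hat c_t\ge\sqrt{\tfrac{\ln(2t^2/\beta)}{2t}}.
$$

Fix $\epsilon\in(0,1/4]$ and set

$$
\lambda=\epsilon^{-3},\quad \eta=e^{-\lambda},\quad L=\ln\frac{M^{20}}\delta,\quad W=\Big\lceil\frac L\lambda\Big\rceil,\quad \alpha_0=\frac{e^{-L}}{11M^2W},\quad \psi(s)=\lceil\log_2(1+s)\rceil .
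$$

The algorithm maintains disjoint sets of items, called *blocks*. A *probe* of two blocks runs $\mathrm{Test}(\alpha_0,\eta)$ on one item from each, using fresh queries. It *succeeds* if the answer is *same*, and otherwise *fails*.

A *sweep* is specified by a quota for each possible pair of blocks. Every pair of current blocks has a counter, initially zero, and is *open* while its counter is below its quota. The sweep repeatedly probes an open pair with the smallest counter. A failure increments that counter. A success merges the two blocks, and all pairs involving the new block start at zero. The sweep ends when no pair is open.

### B. A Stopping Rule Based on the Merge Program

**Algorithm 1** (inputs $\delta$ and $\epsilon$).

1. **Insertion.** Item 1 opens a block. For each later item $v$, sort the $k'$ existing blocks by decreasing size and let $J=\lceil\log_2k'\rceil$.
   - In round $j=0,\dots,J$, probe $v$ against each of the first $\min\{2^j,k'\}$ blocks.
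   - In round $J+i$, for $i\ge1$, probe $v$ against each block $B$ with $\psi(|B|)\ge i$.

   At the first success, add $v$ to that block and move to the next item. If all probes fail, $v$ opens a new block.

2. **Census.** If $\ln(1/\delta)\ge\epsilon^{-1}\ln M$, call all sizes *rare* and go to Step 4. Otherwise, mark the smallest item of each block independently with probability $1/W$. Sweep with quota $W$ when either block contains a marked item, and quota zero otherwise. Let $X_s$ count the resulting blocks of size $s$ whose smallest item is marked. Call $s$ *common* if $X_s\ge8L/\epsilon^2$, and *rare* otherwise. For common $s$, set $\nu(s)=\lceil(1-\epsilon)WX_s\rceil$.

3. **Rare sizes.** Sweep with quota $W$ when either block has rare size, and quota zero otherwise. For rare $s$, let $\nu(s)$ be the resulting number of blocks of size $s$.

4. **Calibration.** Choose a pair inside a block, and a pair consisting of item 1 and an item outside its block. If either choice is impossible, skip this step. Query each pair $\lceil(L+\lambda)/\epsilon^2\rceil$ times, obtaining means $\hat p$ and $\hat q$. Set $p_0=\hat p-\epsilon$ and $q_0=\hat q+2\epsilon$.

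   If $p_0-q_0\ge\epsilon$, use *fast probes* in Step 5. A fast probe first makes $h=\lceil(\lambda+\ln2)/d(q_0,p_0)\rceil$ queries. It fails if their mean is at most $q_0$, and otherwise returns the answer of $\mathrm{Test}(\alpha_0,\eta/2)$.

5. **Final sweep.** If some size is common, let $x(s,t)$ be an optimal solution of (2) for the profile $\nu$. Sweep with the following quota for blocks of sizes $s$ and $t$, and output the resulting blocks:

$$
w(s,t)=\begin{cases}W,&\text{if $s$ or $t$ is rare},\\ \min\{W,\ \lceil x(s,t)/\lambda\rceil+\psi(s)+\psi(t)\},&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Algorithm 1 is $\delta$-correct, and*

$$
\mathbb E_C[\tau]\le\kappa_\epsilon\big(\Phi_\delta+R+M\ln(M/\delta)\big). \tag{5}
$$

*There is an $\epsilon_0(p,q)>0$ such that, if $\epsilon\le\epsilon_0$ and $K<M$, then*

$$
\mathbb E_C[\tau]\le(1+\kappa\epsilon)\frac{\Phi_\delta}{d(q,p)}+\kappa_\epsilon\big(R+M\ln(M/\delta)\big). \tag{6}
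$$

The condition $K<M$ provides a pair from which $p$ can be estimated.

**Corollary 1.** *Fix $p$ and $q$. Along any sequence of partitions and confidence levels with $K<M$ and $R+M\ln(M/\delta)=o(\Phi_\delta)$,*

$$
Q(C,\delta)=(1+o(1))\frac{(1-\delta)\,\Phi_\delta}{d(q,p)}.
$$

The proofs are in Appendices B-A and B-B.

### C. An Instance-Optimal Algorithm

The bound (5) can exceed $H$ by an unbounded factor when one cluster contains nearly all items. We handle this case by first extracting the cluster of a random item.

**Algorithm 2** (input $\delta$).

1. Choose a uniformly random item $v$ and set $O=\emptyset$.
2. In round $\ell=1,2,\dots$, run $\mathrm{Test}(1/16,\ e^{-L}/(2ML))$ on $(v,i)$ for each $i\notin O\cup\{v\}$. Add $i$ to $O$ if the answer is *different*. Stop after the first round in which $2^\ell\ge(1+|O|)/\delta$.
3. Output $[M]\setminus O$ as one cluster. Partition $O$ using Algorithm 1 with confidence $\delta/2$ and $\epsilon=1/4$, or trivially if $|O|\le1$.

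**Theorem 3.** *Algorithm 2 is $\delta$-correct and satisfies $\mathbb E_C[\tau]\le\kappa H(P,\delta)$. Consequently, uniformly over all $M$, all partitions and all $\delta\le1/10$,*

$$
Q(C,\delta)=\Theta_{p,q}\Big(\Phi_\delta(\mu)+\sum_{a}a\,n_a+M\ln\frac{M-n_1+1}\delta\Big).
$$

The proof is in Appendix B-C. In particular, tailoring a $\delta$-correct algorithm to the true cluster sizes saves at most a constant factor.

### D. On the Gap to the Asymptotic Bound

Fix a finite nonempty set $\mathcal S\ne\{1\}$ of positive integers and a positive probability vector $(\pi_s)_{s\in\mathcal S}$. A *relation of length $r\ge2$* is a list $s_1,\dots,s_r\in\mathcal S$, with repetitions allowed, whose sum lies in $\mathcal S$. Let $r^*$ be the least length of a relation, with $r^*=\infty$ if none exists. Minimizing over symmetric arrays $y$, define

$$
\varphi(u,z)=\min\Big\{\sum_{s,t\in\mathcal S}\pi_s\pi_t\,y_{st}\ :\ y_{st}\ge u,\ \ \sum_{i<j}y_{s_is_j}\ge z\ \text{ for every relation}\Big\}.
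$$

We use the conventions $1/0=\infty$, $1/\infty=0$ and $\min\emptyset=\infty$.

**Theorem 4.** *Fix $p$ and $q$. Let $K\to\infty$, with all cluster sizes in $\mathcal S$ and $\mu(s)/K\to\pi_s$. Then $1/D^*(C)\sim\binom K2/d(q,p)$, and the following hold.*

*(i) If $\delta\to0$ and $\ln(1/\delta)/\ln K\to\rho\in[0,\infty]$, then*

$$
\frac{Q(C,\delta)}{\ln(1/\delta)/D^*(C)}\ \longrightarrow\ \varphi(1,\,1+1/\rho).
$$

*This limit equals one if and only if $r^*=\infty$ or $\rho\ge1/\big(\binom{r^*}2-1\big)$.*

*(ii) Let $\delta\le1/10$ be fixed. If $r^*=\infty$, then $Q(C,\delta)=\Theta(K^2)$. Otherwise $\varphi(0,1)>0$ and*

$$
Q(C,\delta)\sim\frac{(1-\delta)\,\varphi(0,1)}{2\,d(q,p)}\,K^2\ln K .
$$

The proof is in Appendix B-D. For $\mathcal S=\{2\}$, the theorem also shows that $1/D^*(C)$ has order $K^2$. The order-$K$ expression displayed in [1, Remark 1] is therefore not its value.

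## V. Examples

The following table evaluates Theorem 4 when clusters of size 2 are mixed with clusters of one other size. Each case has at most one relation, so only $y_{22}$ can exceed its lower bound.

| Sizes | $r^*$ | Cost at fixed $\delta$ | Limiting ratio to the bound of [1] | Ratio equals one when |
|---|---|---|---|---|
| $\{2,3\}$, $\{2,5\}$, $\{2,7\}$ | $\infty$ | $\Theta(K^2)$ | $1$ | always |
| $\{2,4\}$ | 2 | $\Theta(K^2\ln K)$ | $1+\pi_2^2/\rho$ | $\rho=\infty$ |
| $\{2,6\}$ | 3 | $\Theta(K^2\ln K)$ | $1+\pi_2^2(1-2\rho)_+/(3\rho)$ | $\rho\ge1/2$ |
| $\{2,8\}$ | 4 | $\Theta(K^2\ln K)$ | $1+\pi_2^2(1-5\rho)_+/(6\rho)$ | $\rho\ge1/5$ |

For a given $K$, all these instances have the same $D^*(C)$ to first order. In the last two rows, the extra cost comes from merging three or four clusters at once. The reduction in [1, Theorem 2] discards these alternatives, which is valid when $\delta\to0$ on a fixed instance.

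## VI. Conclusion and Future Research

We determined the instance-wise cost of noisy active clustering at every $\delta\le1/10$, up to factors depending on the noise. For bounded cluster sizes, the asymptotic bound of [1] is attainable exactly in a range of $\delta$ set by the shortest additive relation among the sizes.

Three questions remain. We obtain the leading constant only when $\Phi_\delta$ dominates and $K<M$. We have not optimized the other constants as $p$ or $q$ approaches $0$, $1/2$ or $1$. Finally, our results concern queries alone. For bounded cluster sizes (2) reduces to a program of constant size, but we do not claim that it can be solved efficiently in general.

## Appendix A: Proofs of Results in Section III

### A. Proof of Lemma 1

We use the change-of-measure inequality [12, Lemma 1]: for an almost surely finite stopping time and any event $E$ determined by that time,

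$$
\sum_{i<j}\mathbb E_C[N_{ij}]\,d(c_{ij},c'_{ij})\ge d\big(\Pr\nolimits_C(E),\Pr\nolimits_{C'}(E)\big).
$$

It extends to randomized algorithms by conditioning on the seed and using the convexity of $d$.

Let $E$ be the event that the output is $P$. Under $C'$, the partitions $\sigma P$ with $\sigma P'=P'$ are equally likely outputs, and all are wrong. Hence $\Pr_{C'}(E)\le\delta/\omega(P,P')$, while $\Pr_C(E)\ge1-\delta$. The first inequality follows from $d(x,y)\ge x\ln(1/y)-\ln2$. The second follows from $\delta\le1/10$ and $\ln2<0.4\ln10$. ∎

### B. Proof of Theorem 1

Symmetrization preserves $\delta$-correctness and turns the cost on $C$ into its average over relabelings. It therefore suffices to consider a symmetrized algorithm with finite expected cost. All alternatives below have the same $(p,q)$ as $C$. Let $y_{ab}$ be the expected number of queries between $g_a$ and $g_b$, and let $\bar d=\max\{d(p,q),d(q,p)\}$.

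*The term $\Phi_\delta$.* Obtain $P'$ by merging the clusters indexed by $S$. Exchanging the merged cluster with any cluster $g$ of size $n_S$ fixes $P'$. It sends $P$ to a partition in which $g$ is the only cluster of $P'$ that is split. Thus $\omega(P,P')\ge1+\mu(n_S)$.

The left side of Lemma 1 equals $d(q,p)\sum_{a<b\in S}y_{ab}$. Therefore both

$$
x_{ab}=\frac{d(q,p)\,y_{ab}+\ln2}{1-\delta}\qquad\text{and}\qquad x_{ab}=2\,d(q,p)\,y_{ab}
$$

are feasible in (2). The first gives the first assertion of the theorem. The second gives $\mathbb E[\tau]\ge\Phi_\delta/\kappa$.

*The term $M\ln(1/\delta)$.* For each item $v$, there is an alternative that changes only pairs containing $v$: isolate $v$, or move it into another cluster if it is already alone. Summing Lemma 1 over $v$ counts each query at most twice. Hence $2\bar d\,\mathbb E[\tau]\ge\frac M2\ln(1/\delta)$.

*The term $R$.* Merge $g_a$ and $g_b$, where $a<b$. Permutations inside their union give

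$$
\omega(P,P')\ge\tfrac12\tbinom{n_a+n_b}{n_b}\ge2^{n_b-1}.
$$

Hence $d(q,p)\,y_{ab}\ge\frac{\ln2}2n_b$. Summing gives $\mathbb E[\tau]\ge(R-M)/\kappa$. Together with the preceding bound, this gives $\mathbb E[\tau]\ge R/\kappa$.

It remains to prove $\mathbb E[\tau]\ge M\ln(m+1)/\kappa$, where $m=M-n_1$.

*Case 1: $n_1<\sqrt M$.* Since $\min\{n_a,n_b\}\ge n_an_b/n_1$, (4) gives $2R\ge M^{3/2}\ge M\ln M$. The bound on $R$ suffices.

*Case 2: $\sqrt M\le n_1\le M/2$.* Move an item $v\notin g_1$ into $g_1$. Exchanging $v$ with the members of $g_1$ shows that $\omega(P,P')\ge n_1+1$. Summing Lemma 1 over these $v$ gives $2\bar d\,\mathbb E[\tau]\ge\frac M8\ln M$.

*Case 3: $n_1>M/2$.* We construct the noise so that some item outside $g_1$ temporarily behaves exactly like a member of $g_1$.

Let $G$ be the $K\times K$ matrix with diagonal entries $p$ and all other entries $q$. Let $e_1,\dots,e_K$ be the standard basis, and put

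$$
f_a=\frac{e_a-\theta e_1}{1-\theta},\qquad\text{so that } f_1=e_1.
$$

Give every item an independent sequence of coins with heads probability $\theta$. Whenever an item of $g_a$ occurs in a query, it uses its next coin. It presents $e_1$ on heads and $f_a$ on tails. If the two items in query $t$ present $z$ and $z'$, the response is $\mathbf 1\{U_t\le z^\top Gz'\}$, where the $U_t$ are independent and uniform on $[0,1]$.

Since $\|f_a-e_a\|_1\le2\theta/(1-\theta)$, we can choose $\theta=\theta(p,q)>0$ so that all these thresholds lie in $[0,1]$. The mean vector presented by an item of $g_a$ is $e_a$. By bilinearity, the responses have exactly the law prescribed by $C$.

We may assume $m\ge\max\{10,\theta^{-2}\}$, since otherwise the bound $M\ln(1/\delta)/\kappa$ suffices. Let $\ell=\lfloor\ln m/(2\ln(1/\theta))\rfloor\ge1$. Call an item outside $g_1$ *masked* if its first $\ell$ coins are heads. Since $\theta^\ell\ge m^{-1/2}$, a masked item exists with probability at least $1-e^{-\sqrt m}\ge0.9$. On this event, let $v$ be the first one.

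Condition on the coins, the $U_t$, the algorithm's randomness other than its initial relabeling, and the new labels of all items outside $g_1\cup\{v\}$. The new label $V$ of $v$ is then uniform on the set $I$ of the remaining $n_1+1$ labels.

Consider a reference run in which every label in $I$ always presents $e_1$. This run does not depend on $V$. Let $T=\lfloor|I|\ell/20\rfloor$. At most $|I|/10$ labels occur more than $\ell$ times in its first $T$ queries. If $V$ is not one of them, the actual and reference runs agree through time $T$. Moreover, an output of the reference run is correct for at most one value of $V$. Therefore

$$
\Pr(\tau\le T\text{ and the output is correct})\le0.1+0.1+1/|I|\le0.3 .
$$

It follows that $\Pr(\tau>T)\ge0.6$, so $\mathbb E[\tau]\ge0.03\,|I|\ell\ge M\ln(m+1)/\kappa$. ∎

## Appendix B: Proofs of Results in Section IV

### A. Proof of Theorem 2

**Lemma 2.** *On a pair within a cluster, $\mathrm{Test}(\alpha,\beta)$ errs with probability at most $\beta$ and has expected cost at most $\kappa\ln(e/\alpha)$. On a pair from different clusters, it errs with probability at most $\alpha$ and has expected cost at most $\kappa\ln(e/\beta)$.*

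*Proof.* Consider a pair within a cluster. By Hoeffding's inequality, the error probability is at most $\sum_t\beta/(2t^2)\le\beta$. For $t\ge\kappa\ln(e/\alpha)$, the threshold for *same* is at most $(p-1/2)/2$. The test continues beyond such a $t$ with probability at most $e^{-t(p-1/2)^2/2}$. Summing over $t$ bounds the cost. The other case is symmetric. ∎

Call a probe *internal* if its two items share a cluster, and *crossing* otherwise. Pinsker's inequality gives $h\le\kappa_\epsilon$. Thus each internal probe has expected cost at most $\kappa_\epsilon L$, and each crossing probe has expected cost at most $\kappa_\epsilon$.

Step 1 makes at most $5M^2$ probes. Fewer than $2M$ blocks ever exist in a sweep, so each sweep makes at most $2M^2W$ probes. The total is at most $11M^2W$, and the algorithm stops almost surely.

**The ideal run.** Modify the algorithm in two ways. First, crossing probes always fail, although they consume their usual queries. Second, fast probes are disabled if either calibration mean differs from its expectation by more than $\epsilon$.

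By Hoeffding's inequality, the latter event has probability at most $4e^{-2(L+\lambda)}\le\eta e^{-L}$. By the choice of $\alpha_0$, the actual and ideal runs therefore diverge with probability at most $2e^{-L}$. After a divergence, the conditional expected remaining cost is at most $\kappa_\epsilon M^2L^2$. Divergence thus adds at most $\kappa_\epsilon$ to the expected cost. From now on we analyze the ideal run.

In this run every block lies within a cluster. Every internal probe fails with conditional probability at most $\eta$. For a fast probe this follows from $q_0<p_0\le p$ and the Chernoff bound $e^{-h\,d(q_0,p)}\le\eta/2$. There are fewer than $M$ successes, so the expected number of internal probes is at most $2M$. Internal probes and calibration together cost at most $\kappa_\epsilon ML$.

We will use the subadditivity of $\psi$ and the bounds

$$
\sum_{s\ge1}y^{\psi(s)}=\frac y{1-2y}\le2y\quad(0\le y\le1/4),\qquad K\sum_a\psi(n_a)\le6R. \tag{7}
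$$

The first holds because $2^{i-1}$ integers $s$ have $\psi(s)=i$. For the second, write

$$
\psi(n_a)\le1+\log_2n_a\le1+\frac{an_a}{K}+\log_2\frac Ka,
$$

and use $\sum_a\log_2(K/a)\le K\log_2e$ together with (4).

Let $r_a$ be the number of blocks in $g_a$ after Step 1, and put $\bar r=\sum_ar_a$. Let $Y_s$ count the clusters of size $s$ with $r_a=1$.

**Lemma 3.** *In the ideal run:*

*(a) $\mathbb E[r_a^{8r_a}]\le2$ for every $a$.*

*(b) $\Pr(r_a>1)\le2\eta$, and $\|(1+Y_s)^{-1}\|_2\le3/\mu(s)$ whenever $\mu(s)>0$.*

*(c) Step 1 makes at most $80R$ probes in expectation.*

*Proof.* (a) Suppose that $s$ items of $g_a$ have been placed in $i\ge1$ blocks. The next item of $g_a$ opens a block only after failing at least $\max\{i,\psi(s)\}$ internal probes. This has conditional probability at most $\eta^{(i+\psi(s))/2}$. Summing over $s$ with (7) gives $\Pr(r_a>i\mid r_a\ge i)\le\eta^{i/2}$. Since $\lambda\ge64$, we obtain $\Pr(r_a\ge j)\le e^{-16j(j-1)}$. The claim follows from $\ln j\le j-1$.

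By Hölder's inequality, (a) also gives $\mathbb E[r_a^2r_b]\le2$ for all $a,b$. We use this repeatedly.

(b) For each $1\le s<n_a$, draw in advance the first $\psi(s)$ probes between the $(s+1)$st item of $g_a$ and the block formed by its first $s$ items. If each of these batches contains a success, then $r_a=1$ by induction. This event has probability at least $1-2\eta$ by (7), and these events are independent across clusters.

Hence $Y_s$ stochastically dominates $Y\sim\mathrm{Bin}(\mu(s),1/2)$. Finally,

$$
\mathbb E\frac1{(1+Y)^2}\le\mathbb E\frac2{(Y+1)(Y+2)}\le\frac8{(\mu(s)+1)(\mu(s)+2)}.
$$

(c) Consider the $(s+1)$st item of $g_a$, where $s\ge1$. Let $B$ be the first block of $g_a$ in the sorted list, and let $k$ be its rank. Round $j$ uses at most $2^j$ probes. Every round from $\lceil\log_2k\rceil$ through $J+\psi(|B|)$ includes $B$. The expected number of probes through round $J+\psi(|B|)$ is therefore at most

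$$
4k+2k\sum_{i\ge1}(2\eta)^i\le5k.
$$

Since $|B|\ge s/r_a$, we have $k\le\sum_br_b\mathbf 1\{n_b\ge s/r_a\}$. Summing over $s$ and $a$ bounds the sum of all ranks by $\sum_{a,b}r_ar_b\min\{n_a,n_b\}$, whose expectation is at most $4R$. These rounds thus contribute at most $20R$ probes.

Every remaining probe is made by an item that opens a block. There are $\bar r$ such items, and each makes at most $5\sum_br_b\psi(n_b)$ probes. By (7), they contribute at most $60R$ in expectation. ∎

**The estimated profile.** Suppose that Steps 2 and 3 are executed. Let $X_s^*$ count the true clusters of size $s$ whose smallest item is marked. Then $X_s^*\sim\mathrm{Bin}(\mu(s),1/W)$. Let $\mathcal E$ be the event that both of the following hold:

- In neither sweep does a pair of blocks within one cluster fail $W$ times.
- For every $s$, we have $|X_s^*-\mu(s)/W|\le\frac\epsilon2\,\mu(s)/W+2L/\epsilon$.

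By Bernstein's inequality, a binomial variable with mean $m$ deviates by more than $\sqrt{2mL}+2L/3$ with probability at most $2e^{-L}$. This deviation is at most $\epsilon m/2+2L/\epsilon$. A union bound gives

$$
\Pr(\mathcal E^c)\le4M^2\eta^W+2Me^{-L}\le5M^2e^{-L}.
$$

The expected number of probes made on $\mathcal E^c$ is therefore at most $55M^4We^{-L}\le\kappa$. If Steps 2 and 3 are skipped, let $\mathcal E$ be the sure event.

**Lemma 4.** *Suppose that Steps 2 and 3 are executed and $\mathcal E$ occurs. Then:*

*(a) $Y_s/2\le\nu(s)\le\mu(s)$ for every $s$.*

*(b) For common $s$, we have $\nu(s)\ge2W$ and $\mu(s)\le(1+3\epsilon)\nu(s)$.*

*(c) The number $K_{\rm rare}$ of clusters of rare size satisfies $K_{\rm rare}KW\le\kappa_\epsilon R$.*

*Proof.* On $\mathcal E$, every block containing a marked item after Step 2 is a whole cluster. Hence $X_s=X_s^*$. For common $s$, we have $2L/\epsilon\le\epsilon X_s/4$, and the deviation bound gives

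$$
(1-\epsilon)WX_s\le\mu(s)\le(1+\epsilon)WX_s .
$$

This proves (b), and also (a) for common sizes. After Step 3, every block of rare size is a whole cluster, so $Y_s\le\nu(s)\le\mu(s)$ for rare $s$.

For rare $s$, the deviation bound gives $\mu(s)\le10LW/\epsilon^2$. Since $W\le L$, Young's inequality yields

$$
K_{\rm rare}KW\le10\epsilon^{-2}K_0KL^3\le10\epsilon^{-2}(K_0^3+K^2+L^{18}).
$$

The census is executed only when $L\le(20+1/\epsilon)\ln M$, so $L^{18}\le\kappa_\epsilon M$. Now apply (4). ∎

**Correctness.** Let $\mathcal U_a$ be the event that $g_a$ is not a single block at the end.

**Lemma 5.** *There are deterministic numbers $\xi_a$ with $\sum_a\xi_a\le\delta/10$ such that every $Z\ge0$ determined by Step 1 satisfies*

$$
\mathbb E\big[Z\,\mathbf 1_{\mathcal E\cap\mathcal U_a}\big]\le\xi_a\,\|Z\,r_a^{r_a}\|_2 .
$$

*Proof.* Condition on the history before Step 5, and suppose that $\mathcal E$ holds. Draw independent probe outcomes in advance for every pair of disjoint subsets of $g_a$.

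There are at most $r_a^{r_a}$ possible final partitions of $g_a$. Fix one with part sizes $s_1,\dots,s_r$, where $r\ge2$. For it to occur, all pairs of its parts must exhaust their quotas. This has probability at most $\eta^{w^*}$, where $w^*=\sum_{i<j}w(s_i,s_j)$.

If some quota equals $W$, or if $r>W$, then $w^*\ge W$ and $\eta^{w^*}\le e^{-L}$. Otherwise all $s_i$ are common, and $r\le W\le\nu(s_i)$ for every $i$. A partition with profile $\nu$ then has $r$ distinct clusters of sizes $s_1,\dots,s_r$. Their constraint in (2), together with the subadditivity of $\psi$, gives

$$
w^*\ge\frac1\lambda\ln\frac{1+\nu(n_a)}\delta+\psi(n_a).
$$

By Lemma 4(a), the conditional probability of $\mathcal U_a$ is therefore at most

$$
r_a^{r_a}\Big(e^{-L}+\frac{2\delta\,\eta^{\psi(n_a)}}{1+Y_{n_a}}\Big).
$$

The Cauchy–Schwarz inequality and Lemma 3(b) give the claim with $\xi_a=e^{-L}+6\delta\eta^{\psi(n_a)}/\mu(n_a)$. Grouping clusters by size cancels the denominator, so (7) gives $\sum_a\xi_a\le Me^{-L}+12\delta\eta\le\delta/10$. ∎

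Take $Z=1$ and use Lemma 3(a). The actual algorithm errs with probability at most

$$
2e^{-L}+5M^2e^{-L}+\sqrt2\,\delta/10\le\delta.
$$

This argument also applies when $q=0$ or $p=1$.

**Counting crossing probes.** In any sweep, at most $4r_a\bar r$ pairs of blocks ever have a member inside $g_a$. Let $F_a$ count the failed probes inside $g_a$ during that sweep. There are at most $r_a-1$ successes there, so $\mathbb E[F_a+1\mid\text{Step 1}]\le r_a$. Hence

$$
\mathbb E\sum_a4r_a\bar r(F_a+1)\le4\,\mathbb E\Big[\bar r\sum_ar_a^2\Big]\le8K^2. \tag{8}
$$

Whenever some pair inside $g_a$ is open, the pair selected by the sweep has counter at most $F_a$. This is the purpose of selecting the smallest counter.

*Step 2.* Given Step 1, the cluster $g_a$ contains a marked item with probability at most $r_a/W$. The expected number of crossing probes is thus at most $\mathbb E\sum_a(r_a/W)\,4r_a\bar r\,W\le8K^2$.

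*Step 3.* Every probed pair contains a block $A$ of rare size. Pairs for which $A$ is a whole cluster receive at most $2K_{\rm rare}\bar rW$ probes in total. By Lemma 4(c) and $\mathbb E[\bar r]\le2K$, their expected contribution on $\mathcal E$ is at most $\kappa_\epsilon R$.

Suppose instead that $A\subsetneq g_a$. On $\mathcal E$, the block $A$ forms an open pair with another block of $g_a$ for as long as $A$ exists. Each crossing pair containing $A$ then receives at most $F_a+1$ probes, and (8) applies.

*Step 5.* Let $N$ be the number of crossing probes in this step, and put $N^*=(1+20\epsilon)\Phi_\delta/\lambda$. Pairs of whole clusters receive at most $\Sigma=\sum_{a<b}w(n_a,n_b)$ probes.

If the census was skipped, then $L\le(1+20\epsilon)\ln(1/\delta)$, so $\Sigma\le N^*+K^2$ by (3). Otherwise, work on $\mathcal E$. For common $s$, Lemma 4(b) gives $\mu(s)-1\le(1+6\epsilon)(\nu(s)-1)$. The number of cluster pairs of any two common sizes under $\mu$ is therefore at most $(1+3\epsilon)(1+6\epsilon)\le1+20\epsilon$ times the number under $\nu$. By (3), (7) and Lemma 4,

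$$
\Sigma\le(1+20\epsilon)\frac{\Phi_\delta(\nu)}\lambda+K^2+K\sum_a\psi(n_a)+K_{\rm rare}KW\le N^*+\kappa_\epsilon R.
$$

Every other crossing pair contains a proper subset of some $g_a$. If $\mathcal U_a$ does not occur, then some pair inside $g_a$ is open at all times before $g_a$ becomes one block. Indeed, once all its internal pairs are closed, none can reopen. Thus (8) covers these clusters.

For the remaining clusters, bound each quota by $W$ and apply Lemma 5 with $Z=r_ar_b$. Hölder's inequality and Lemma 3(a) give $\|r_br_a^{r_a+1}\|_2\le\sqrt2$. Consequently,

$$
\sum_a\mathbb E\big[4r_a\bar rW\,\mathbf 1_{\mathcal E\cap\mathcal U_a}\big]\le4\sqrt2\,KW\sum_a\xi_a\le ML .
$$

Altogether, $\mathbb E[(N-N^*)_+]\le\kappa_\epsilon(R+ML)$.

**Converting probes to queries.** Let $\gamma$ be the conditional expected cost of one crossing probe in Step 5. It is determined before that step, so these probes have total expected cost $\mathbb E[\gamma N]$. Since $\gamma\le\kappa_\epsilon$, the preceding bounds give

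$$
\mathbb E[\tau]\le N^*\,\mathbb E[\gamma]+\kappa_\epsilon(R+ML). \tag{9}
$$

As $L\le20\ln(M/\delta)$, this proves (5), and also (6) when $K=1$.

Now let $1<K<M$, and let $\epsilon$ be sufficiently small in terms of $(p,q)$. With probability at least $1-5\eta$, both $g_1$ and the cluster of item 1 are single blocks after Step 1, and both calibration means are accurate to within $\epsilon$. On this event,

$$
q+\epsilon\le q_0\le q+3\epsilon,\qquad p-2\epsilon\le p_0\le p.
$$

Fast probes are then used, and $\lambda/d(q,p)\le h\le(1+\kappa\epsilon)\lambda/d(q,p)$. A crossing fast probe calls $\mathrm{Test}$ with probability at most

$$
e^{-2h\epsilon^2}\le e^{-2/(\epsilon\,d(q,p))}\le\kappa\epsilon.
$$

That call has expected cost at most $\kappa\lambda$, so $\gamma\le(1+\kappa\epsilon)\lambda/d(q,p)$.

The same bound holds whenever the ideal run uses fast probes, because accurate means from two internal pairs would give $p_0<q_0$. With ordinary probes, $\gamma\le\kappa\lambda$. Since $\eta\le\epsilon$, we obtain $\mathbb E[\gamma]\le(1+\kappa\epsilon)\lambda/d(q,p)$. Substituting in (9) proves (6). ∎

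### B. Proof of Corollary 1

The lower bound follows from Theorem 1 and $\binom K2\le R$.

For the upper bound, output an arbitrary partition with probability $(1-\epsilon)\delta$. Otherwise run Algorithm 1 with confidence $\epsilon\delta$. This procedure is $\delta$-correct. By (3) and (6), its expected cost is at most

$$
(1-\delta+\epsilon\delta)(1+\kappa\epsilon)\frac{\Phi_\delta}{d(q,p)}+\kappa_\epsilon\big(R+M\ln(M/\delta)\big).
$$

Take the limit along the sequence, and then let $\epsilon\to0$. ∎

### C. Proof of Theorem 3

There are at most $\lceil\log_2(M/\delta)\rceil\le2L$ rounds. The probability that a member of the cluster of $v$ enters $O$ is therefore at most $e^{-L}$. After such an error, the conditional expected remaining cost is at most $\kappa M^2L^2$. As before, we suppress these errors at a price of $e^{-L}$ in error probability and $\kappa$ in expected cost.

Condition on $v$, and let $m$ be the number of items outside its cluster. Let $Z$ count those missing from $O$ at the end of Step 2.

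If that step ends in round $\ell$ with $Z=j\ge1$, then $m-j+1\le\delta2^\ell$. Also, $j$ items have each received $\ell$ wrong answers. The probability of this outcome is at most

$$
\binom mj16^{-\ell j}\le\big((m-j+1)16^{-\ell}\big)^j\le(\delta8^{-\ell})^j .
$$

Summing over $\ell$ and $j$ gives $\Pr(Z\ge1)\le\delta/6$ and $\mathbb E[Z]\le1$. The total error probability is at most $e^{-L}+\delta/6+\delta/2\le\delta$.

Step 2 has at most $\lceil\log_2((m+1)/\delta)\rceil$ rounds. Each member of the cluster of $v$ costs at most $\kappa$ per round in expectation. Each other item is tested at most twice in expectation, at expected cost at most $\kappa L$ per test. Concavity gives $m\ln M\le M\ln(m+1)$, so Step 2 costs at most $\kappa M\ln((m+1)/\delta)$.

The partition induced on $O$ arises by deleting one cluster and then deleting $Z$ more items. Its value of $R$ is no larger than the original one, and its profile satisfies $\mu'\le\mu+Z$.

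Take an optimal solution of (2) for $\mu$. Add $\ln(1+Z)$ on pairs of unchanged clusters, and use the value $\ln(M/\delta)$ on pairs involving a changed cluster. This is feasible for $\mu'$, so

$$
\Phi_\delta(\mu')\le\Phi_\delta(\mu)+Z\big(K^2+m\ln(M/\delta)\big).
$$

By (3), (5) and $\mathbb E[Z]\le1$, the total expected cost given $v$ is at most $\kappa\big(\Phi_\delta+R+M\ln((m+1)/\delta)\big)$.

Finally, $v\notin g_1$ with probability $(M-n_1)/M$. Hence

$$
\mathbb E[M\ln(m+1)]\le M\ln(M-n_1+1)+(M-n_1)\ln M\le2M\ln(M-n_1+1).
$$

This proves the upper bound. Theorem 1 supplies the matching lower bound. ∎

### D. Proof of Theorem 4

Under any allocation in (1), some pair of clusters receives weight at most $1/\binom K2$. Merging that pair shows that $1/D^*(C)\ge\binom K2/d(q,p)$.

Conversely, fix $C$ and let $\delta\to0$ in (6). By (1) and (3),

$$
\frac1{D^*(C)}\le(1+\kappa\epsilon)\frac{\binom K2}{d(q,p)}+\kappa_\epsilon M.
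$$

Since $M=O(K)$ and $\epsilon$ is arbitrary, $1/D^*(C)\sim\binom K2/d(q,p)$.

There are finitely many relations, and for large $K$ each is realized by distinct clusters. For solutions depending only on sizes, (2) therefore reduces to the constraints

$$
x(s,t)\ge\ln\frac1\delta,\qquad
\sum_{i<j}x(s_i,s_j)\ge\ln\frac K\delta+O(1)\quad\text{for every relation}.
$$

All other constraints have right side $\ln(1/\delta)$ and are implied by these. The objective equals $(1+o(1))\binom K2\sum_{s,t}\pi_s\pi_t\,x(s,t)$, uniformly over feasible $x$. Raising all right sides by at most $t$ raises the minimum of this last sum by at most $t$, since one may add $t$ to every variable.

(i) Dividing the variables by $\ln(1/\delta)$ gives

$$
\frac{\Phi_\delta}{\binom K2\ln(1/\delta)}\longrightarrow\varphi(1,1+1/\rho).
$$

When $\rho=0$ and a relation exists, its normalized constraint diverges, so the limit is infinite as stated. Since $R=O(K^2)$ and $\delta\to0$, Corollary 1 applies and gives the claimed ratio.

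All $\pi_s$ are positive, so the limit equals one exactly when $y\equiv1$ is feasible. This happens exactly when there is no relation or $\binom{r^*}2\ge1+1/\rho$.

(ii) If there is no relation, then $\Phi_\delta=\binom K2\ln(1/\delta)$, and Theorem 3 gives $Q=\Theta(K^2)$. Otherwise, any relation forces $\varphi(0,1)>0$. Dividing the variables by $\ln K$ gives $\Phi_\delta\sim\varphi(0,1)\binom K2\ln K$, and Corollary 1 completes the proof. ∎
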